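# Soft modes of vector spin glasses below the critical field: delocalization, marginal stability and an anomalous edge for Heisenberg spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of the fully-connected spin glass with $m\ge3$ spin components, Gaussian couplings and a centered Gaussian field. For every field strength we determine rigorously the limiting distribution of the local fields and the limiting spectrum of the Hessian. Below the critical field, zero field included, we prove that the Parisi order parameter increases strictly on an interval ending at overlap one, and that the ground state is marginally stable. In this phase the spectral density vanishes as $\sqrt\lambda$ if $m\ge4$. For Heisenberg spins the expected square root law fails, and $\rho(\lambda)\sim c\sqrt\lambda\,|\log\lambda|^{-\pi/(2\pi+8)}$. We also prove that the spin glass transition is a delocalization transition. In the thermodynamic limit, the largest weight that a combination of arbitrarily soft modes can put on one site equals the replicon eigenvalue above the critical field, and is zero at and below it.

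## I. Introduction

The soft vibrations of glasses are often quasi-localized [2], and the same is true in vector spin glasses [3]. In spherical mean-field models, by contrast, the Hessian is rotation invariant and all its eigenvectors are extended. Fully-connected vector spin glasses, first studied in this context in [4,5], are a solvable setting in which localization can occur. For $m\ge3$ components in a random field of width $\Delta$, replica theory places a zero temperature transition at $\Delta_c=1/\sqrt{m(m-2)}$ [6].

Franz, Nicoletti, Parisi and Ricci-Tersenghi [1] studied the Hessian for $\Delta\ge\Delta_c$ by the cavity method. They found a gapless spectrum whose softest modes condense on single sites, with a weight that vanishes at $\Delta_c$. Their computation does not reach the spin glass phase, where the distribution $P(H)$ of the cavity fields was unknown. Citing an essential singularity $P(H)\sim e^{-\mathrm{const}/H}$ proposed by Bray and Moore for metastable states [5], they predicted a plain square root edge in that phase for all $m$. Later work treated multi-spin interactions and sparse graphs [8].

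Rigorous results on edge localization exist for deformed Wigner matrices with an independent diagonal [7]. They do not apply here, since the ground state depends on all the couplings. The free energy of vector models is given by a variational formula over matrix paths [9–11]. For Ising spins, infinitely many steps of replica symmetry breaking were established in [12]. Full breaking was proved recently by Lopatto [13] and, at zero temperature and field, by H.-B. Chen [14].

In this paper we solve the spin glass phase for all $m\ge3$. Theorem 1 shows that the resolvent equation of [1] holds at the true ground state for every $\Delta$, with $P(H)$ given by a radial Parisi diffusion. Theorem 2 establishes full replica symmetry breaking and marginality for $\Delta<\Delta_c$. Theorem 3 gives the edge in that phase. There is no essential singularity, and the square root prediction is right for $m\ge4$ and wrong for $m=3$. Theorem 4 establishes the delocalization transition.

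To exclude gaps in the order parameter we follow the strategy of [13], which combines shape inequalities, a factorization of the density and the sign of a third derivative. The inequalities needed for vector spins are different. The scaling variables near overlap one are those used by Pankov for Ising spins [22].

Section II states the results and analyses the limiting equations. Section III connects them to finite systems. The appendices contain the estimates on the Parisi equation and do not rely on Section III.

## II. Analytical solution of the model

### A. The cavity field

Fix $m\ge3$ and $\Delta\ge0$, and put $n=m-1$. The spins $S_1,\dots,S_N$ are unit vectors of $\mathbb R^m$, with energy
$$\mathcal H=-\sum_{i<j}J_{ij}\,S_i\cdot S_j-\sum_i b_i\cdot S_i .$$
The $J_{ij}=J_{ji}$ and the components of the $b_i$ are independent centered Gaussians, of variances $1/N$ and $\Delta^2$. At a global minimum, the local fields $\mu_i\ge0$ are defined by $\sum_jJ_{ij}S_j+b_i=\mu_iS_i$.

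We write $\nabla^2$ for the Laplacian, $D^k$ for the tensor of $k$-th space derivatives, and $\|\cdot\|$ for the Euclidean norm of a tensor. Positive constants $c,C$ may depend on $m$ and $\Delta$.

An *order parameter* is a nonnegative, nondecreasing, right-continuous, integrable function $\gamma$ on $[0,1)$, extended by zero to $t<0$. With $t_0=-m\Delta^2$ and a Brownian motion $B$ in $\mathbb R^m$, define
$$\partial_t\Phi+\tfrac12\big(\nabla^2\Phi+\gamma|\nabla\Phi|^2\big)=0,\qquad \Phi(1,x)=|x|,\tag{1}$$
$$dX_t=\gamma\,\nabla\Phi(t,X_t)\,dt+dB_t,\qquad X_{t_0}=0,$$
$$\mathcal P(\gamma)=\Phi(t_0,0)-\tfrac12\int_0^1t\,\gamma(t)\,dt .$$
Inside expectations, functions are evaluated at $(t,X_t)$. Set
$$\Gamma(t)=\mathbb E|\nabla\Phi|^2,\qquad K(t)=\int_t^1(\Gamma(s)-s)\,ds .$$
We use the following standard facts. The proofs of (a)–(c) for one component [15,16] do not depend on the dimension.

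**(a)** For step functions, (1) is solved by the Cole–Hopf transformation. The function $\Phi(t,\cdot)$ is radial, convex and 1-Lipschitz. Replacing $\gamma$ by $\tilde\gamma$ changes it by at most $\frac12\int_t^1|\gamma-\tilde\gamma|$, which defines $\Phi$ in general. With $\ell=\sqrt{1-t}$, Duhamel's formula gives $\|D^k\Phi\|\le C_k\ell^{1-k}$ for $k\ge1$, where $C_k$ depends on $\gamma$ only through a bound on $\ell\,\gamma(\frac{1+t}2)$. Step approximations therefore converge with all space derivatives for $t<1$.

**(b)** If $v$ is bounded and adapted, and $dX^v=\gamma v\,dt+dB$ with $X^v_{t_0}=0$, then
$$\mathbb E\Big[|X_1^v|-\tfrac12\!\int\!\gamma|v|^2\Big]=\Phi(t_0,0)-\tfrac12\,\mathbb E\!\int\!\gamma\,|v-\nabla\Phi(t,X^v_t)|^2 .\tag{2}$$
The same holds for other Lipschitz terminal conditions. In particular $\mathcal P$ is convex. Its derivative in the direction $\tilde\gamma-\gamma$ is $\frac12\int K\,d(\tilde\gamma-\gamma)$.

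**(c)** With $\mathcal N=\mathbb E\|D^3\Phi\|^2$ and $\mathcal D=\mathbb E\operatorname{Tr}(D^2\Phi)^3$, Itô's formula gives
$$\Gamma'=\mathbb E\|D^2\Phi\|^2,\qquad\Gamma''=\mathcal N-2\gamma\mathcal D,\qquad\frac d{dt}\mathbb E\nabla^2\Phi=-\gamma\Gamma',\tag{3}$$
the last two in integrated form.

**(d)** The drift points outwards. Hence $|X|$ stochastically dominates the modulus of a Brownian motion started at the same time and place.

Write $r=|x|$ and $u=\Phi_r$. The matrix $D^2\Phi$ has one eigenvalue $a=u_r$ and $n$ eigenvalues $\chi=u/r$. Put
$$w=a/\chi,\qquad z=1-w=-r\chi_r/\chi,\qquad y=a_r/\chi_r .$$
The next three lemmas hold for every order parameter. They are proved in Appendices A and B.

**Lemma 1.** *For $t<1$ and $r>0$,*
$$0\le w<1,\qquad 0\le y\le y_*(w):=\frac{w(5+w)}{1+w}.$$
*Moreover $u$ is at least its value for $\gamma=0$.*

**Lemma 2.** *For $t_0<t\le1$, $X_t$ has a radial density $p_t(r)$, and $p_t(r)e^{r^2/(2(t-t_0))}$ is nondecreasing in $r$. If also $t<1$, then $p_te^{-\gamma(t)\Phi(t,\cdot)}$ is nonincreasing in $r$.*

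**Lemma 3.** *$\Gamma'''>0$ on every open subinterval of $(0,1)$ where $\gamma$ is constant.*

By Lemma 1, $u$ is concave and
$$1-u\le C\ell^2/r^2,\qquad a\le C\ell^2/r^3,\qquad a\le\chi\le1/r .\tag{4}$$
Define the cavity field and the associated constants by
$$H=\frac{|X_1|}{\sqrt m},\qquad G_0=\frac nm\,\mathbb EH^{-1},\qquad A=\frac nm\,\mathbb EH^{-2},\qquad\epsilon=1-A .$$
We denote the density of $H$ by $P(H)$. The number $\epsilon$ is the replicon eigenvalue. By (d), $\mathbb E|X_t|^{-5/2}$ stays bounded as $t\to1$. Together with (4), this gives
$$\Gamma\to1,\qquad\Gamma'\to A,\qquad\mathbb E\nabla^2\Phi\to n\,\mathbb E|X_1|^{-1}\qquad(t\to1).\tag{5}$$

In the theorems, $\gamma=0$ if $\Delta\ge\Delta_c$, and $\gamma$ is any minimizer of $\mathcal P$ if $\Delta<\Delta_c$.

### B. The Hessian

Let $P_i$ be the projection on $S_i^\perp$. The Hessian at the ground state is the nonnegative operator on $\bigoplus_iS_i^\perp$ with blocks
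$$M_{ij}=P_i(\mu_i\delta_{ij}-J_{ij})P_j .$$
We extend its resolvent $R=(M-\lambda)^{-1}$ by zero to $\mathbb R^{Nm}$. For $\operatorname{Im}\lambda>0$, let $G(\lambda)$ be the solution in the upper half-plane of
$$G=\frac nm\,\mathbb E\,\frac1{H+G_0-\lambda-G}.\tag{6}$$
Then $mG/n$ is the Stieltjes transform of the free convolution of the law of $H+G_0$ with a semicircle law of variance $n/m$. We call its density $\rho$.

**Theorem 1.** *Let $m\ge3$ and $\Delta\ge0$. At the ground state the following limits hold in probability as $N\to\infty$.*

1. *The empirical law of $(S_i,\mu_i)$ converges weakly to the law of $(X_1/|X_1|,\,H+G_0)$.*
2. *For each $\lambda$ with $\operatorname{Im}\lambda\ge10$, $\ \max_i\big\|R_{ii}-P_i/(\mu_i-\lambda-G(\lambda))\big\|\to0$.*
3. *The empirical law of the eigenvalues of $M$ converges weakly to $\rho(\lambda)\,d\lambda$.*

The proof occupies Section III.

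### C. The spin glass transition

**Theorem 2.** *Let $m\ge3$. The functional $\mathcal P$ has a minimizer. If $\Delta\ge\Delta_c$, then $\gamma=0$ is one, and*
$$A=\frac{m-1}{(m-2)(1+m\Delta^2)}\le1 .\tag{7}$$
*If $0\le\Delta<\Delta_c$, then for every minimizer the support of $d\gamma$ in $[0,1)$ is an interval $[q_0,1)$ with $q_0<1$. On this interval $\Gamma(t)=t$ and $\gamma=\mathcal N/(2\mathcal D)$. Furthermore $A=1$.*

*Proof.* Let $\gamma_j$ minimize $\mathcal P$ on the $L^1$-compact set $\{\gamma\le j\}$. A constant unit control in (2) gives $\mathcal P(\gamma)\ge\frac12\int(1-t)\gamma$, so the $\gamma_j$ are uniformly bounded away from $t=1$. By (b), $d\gamma_j$ is carried by the minima of the corresponding $K$, so $\Gamma(t)=t$ on its support in $(0,1)$. Hence by (d), (4) and (3),
$$C\ge\mathbb E\nabla^2\Phi(\tfrac12,X_{1/2})\ge\int_{1/2}^1\gamma_j\Gamma'\ge\int_{(1/2,1)}(1-t)\,d\gamma_j .$$
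Thus $\int\gamma_j\le C$, and a subsequence converges almost everywhere to an order parameter $\gamma$.

In (2) for $\gamma_j$, use the optimal control of $\gamma$ up to a time $t_1$, and the unit vector $X_{t_1}/|X_{t_1}|$ afterwards. This gives
$$\liminf_j\mathcal P(\gamma_j)\ge\mathbb E|X_{t_1}|-\tfrac12\int_0^{t_1}\gamma\,(\Gamma+t).$$
The right side tends to $\mathcal P(\gamma)$ as $t_1\to1$, so $\gamma$ is a minimizer.

By (b), an order parameter is a minimizer exactly when $K\ge0$ on $[0,1]$ and $K=0$ on the support of $d\gamma$. For $\gamma=0$, $X_1$ is Gaussian, $A$ equals the fraction in (7), and $\Gamma$ is convex. By (5), $K\ge0$ then holds exactly when $A\le1$, that is, when $\Delta\ge\Delta_c$.

For $\Delta<\Delta_c$ the support is therefore nonempty. We have $K=K'=0$ at each of its points and at $t=1$. If the support contains $0$, this follows there from $K\ge0$ and $K'(0)=-\Gamma(0)\le0$. Suppose $(q,q')$ is a gap between two such points. Hermite interpolation gives, for $t$ in the gap and some $t'$ in the gap,
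$$K(t)=-\tfrac1{24}\,\Gamma'''(t')\,(t-q)^2(t-q')^2 .$$
This is negative by Lemma 3, a contradiction. So the support is an interval $[q_0,1)$, on which $\Gamma(t)=t$. The remaining claims follow from (3) and (5). ∎

### D. The lower edge of the spectrum

**Theorem 3.** *Let $0\le\Delta<\Delta_c$. There are constants $c_1,c_2>0$, depending on $m$ and $\Delta$, such that the following hold as $H\downarrow0$, $\lambda\downarrow0$ and $t\uparrow1$.*

*For $m\ge4$,*
$$P(H)\sim c_1H^{m-1},\qquad\rho(\lambda)\sim c_2\sqrt\lambda,\qquad\gamma(t)=O(|\log(1-t)|).$$
*For $m=3$,*
$$P(H)\sim\frac{c_1H^2}{|\log H|^{4/(\pi+4)}},\qquad\rho(\lambda)\sim\frac{c_2\sqrt\lambda}{|\log\lambda|^{\pi/(2\pi+8)}},$$
$$\gamma(t)\sim\frac{2\sqrt\pi}{\pi+4}\;\frac1{\sqrt{1-t}\,|\log(1-t)|}.$$

The statements about $P$ and $\gamma$ are proved in Appendix C. Here we deduce those about $\rho$.

For any $\Delta\ge0$, set $\omega=\lambda+G(\lambda)-G_0$. Equation (6) becomes
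$$\lambda=\omega-\frac nm\,\mathbb E\frac{\omega}{H(H-\omega)}=\epsilon\,\omega-\frac nm\,\mathbb E\frac{\omega^2}{H^2(H-\omega)} .\tag{8}$$
By Biane's theorem [17], $\omega$ extends continuously to the real line and maps it homeomorphically onto the curve $\{\xi+iv(\xi):\xi\in\mathbb R\}$, where
$$v(\xi)=\inf\Big\{v>0:\ \frac nm\,\mathbb E|H-\xi-iv|^{-2}\le1\Big\},\qquad\rho(\lambda)=\frac m{\pi n}\operatorname{Im}\omega(\lambda).$$
Since $A\le1$, we have $v(\xi)=0$ for $\xi\le0$. By Lemma 2 and the behavior of $P$ at the origin, $P$ is locally bounded below on $(0,\infty)$, so $v(\xi)>0$ for $\xi>0$. Thus $\omega(0)=0$, and $\rho$ is positive exactly on $(0,\infty)$.

Now let $\Delta<\Delta_c$, so that $\epsilon=0$, and put $T(h)=\mathbb E[H^{-3};H>h]$. As $h\to0$, $T(h)$ has a finite limit if $m\ge4$, while $T(h)\sim c|\log h|^{\pi/(\pi+4)}$ if $m=3$. In both cases the asymptotics of $P$ give
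$$\mathbb E\frac h{H^2(H+h)^2}=o(T(h)).\tag{9}$$
For fixed $L>0$ and $\omega=\xi(1+iL)$, it follows that as $\xi\downarrow0$
$$\mathbb E|H-\omega|^{-2}-\mathbb EH^{-2}=\mathbb E\frac{2\xi H-|\omega|^2}{H^2|H-\omega|^2}=(2+o(1))\,\xi\,T(\xi)>0 .$$
Hence $v(\xi)/\xi\to\infty$. Then (8) and (9) give $\lambda\sim\frac nmv^2T(v)$, and therefore
$$\rho(\lambda)\sim\frac1\pi\Big(\frac mn\Big)^{3/2}\sqrt{\frac\lambda{T(\sqrt\lambda)}} .\qquad∎$$

### E. Localization and delocalization at the edge

Let $W_N(\lambda)$ be the maximum of $|v_i|^2$ over all sites $i$ and all unit vectors $v$ in the span of the eigenvectors of $M$ with eigenvalue at most $\lambda$.

**Theorem 4.** *Let $m\ge3$ and $\Delta\ge0$. For every $\delta>0$ and every sufficiently small fixed $\lambda>0$,*
$$\lim_{N\to\infty}\mathbb P\big(|W_N(\lambda)-\epsilon|>\delta\big)=0 .$$
*Here $\epsilon>0$ for $\Delta>\Delta_c$ and $\epsilon=0$ for $\Delta\le\Delta_c$. In the latter case, for every fixed $L$, the maximum of $|v_i|$ over all sites and all unit eigenvectors with eigenvalue at most $L$ tends to zero in probability.*

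*Proof.* Let $\sigma_h$ be the probability measure with Stieltjes transform $1/(h-\omega(\lambda))$, and put $\sigma_\infty=0$. This family is vaguely continuous in $h\in[-G_0,\infty]$. An atom at $\lambda$ requires $\omega(\lambda)=h$, so $\sigma_h$ has no atom if $h>0$. If $h<0$, then (8) shows that $\sigma_h$ has an atom on the negative axis. The measure $\sigma_0$ lives on $[0,\infty)$, and its only possible atom is at $0$, with mass $\lim_{\omega\uparrow0}\lambda/\omega=\epsilon$.

We may pass to a subsequence along which Theorem 1 holds almost surely, for a countable dense set of spectral parameters. For a unit vector $e\perp S_i$ placed at site $i$, let $\sigma_{i,e}$ be the spectral measure of $M$. If $\mu_i-G_0\to h$ along some choice of sites, then $\sigma_{i,e}\to\sigma_h$ vaguely by Theorem 1. Since $M\ge0$, necessarily $h\ge0$.

We have $W_N(\lambda)=\max_{i,e}\sigma_{i,e}([0,\lambda])$. Its upper limit is thus at most $\max_{h\ge0}\sigma_h([0,\lambda])$, which by compactness decreases to $\epsilon$ as $\lambda\downarrow0$. Its lower limit is at least $\epsilon$, because Theorem 1 provides sites with $\mu_i-G_0\to0$.

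Finally, eigenvectors with bounded eigenvalue and $|v_i|\ge\delta$ would produce an atom of some $\sigma_h$ with $h\ge0$. No such atom exists when $\epsilon=0$. ∎

## III. Convergence of the finite systems

We view configurations as $N\times m$ matrices. Add independent Gaussian entries $J_{ii}$ of variance $2/N$. This leaves the ground state and $M$ unchanged, and shifts the $\mu_i$ uniformly by $o(1)$. The ground state maximizes
$$\mathcal E(\sigma)=\tfrac12\langle\sigma,J\sigma\rangle+\langle b,\sigma\rangle .$$
On all of $\mathbb R^{N\times m}$ this process has covariance $N(\frac12\|Q\|^2+\Delta^2\operatorname{Tr}Q)$, where $Q=\sigma^T\sigma'/N$. With probability tending to one, $\|J\|_{\rm op}\le3$ and $\|b\|\le C\sqrt N$.

### A. A comparison inequality

The next lemma combines Guerra's interpolation [18] with Gordon's min–max comparison [19].

Take symmetric matrices $-\Delta^2\mathbb 1\preceq Q_0\preceq\dots\preceq Q_k$ with $\|Q_l\|$ nondecreasing, and numbers $0<\zeta_1<\dots<\zeta_k<\beta$. Let $(v_\alpha)$ be the Ruelle cascade with parameters $\zeta_l/\beta$. Let $Z_i^\alpha\in\mathbb R^m$ be centered Gaussian fields, independent over $i$, with covariance $\Delta^2\mathbb 1+Q_{\alpha\wedge\alpha'}$. Put
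$$\mathcal R[F]=\frac1{\beta N}\,\mathbb E\log\sum_\alpha v_\alpha e^{\beta F(Z^\alpha)},\qquad\Theta=\frac14\sum_l\zeta_l\big(\|Q_l\|^2-\|Q_{l-1}\|^2\big).$$
If $F=\sum_if(Z_i)$ with $f$ Lipschitz, then $\mathcal R[F]$ is given by the Cole–Hopf recursion with parameters $\zeta_l$, and the logarithm fluctuates by $o(N)$ [20, Ch. 2].

**Lemma 4.** *Let $(\mathcal A_j)$ be at most $e^{LN}$ nonempty sets, each containing at most $e^{LN}$ pairs $(\sigma,h)\in\mathbb R^{N\times m}\times\mathbb R$. Suppose that $\|\sigma^T\sigma'/N-Q_k\|\le d$ whenever $\sigma$ and $\sigma'$ come from the same set. Then*
$$\frac1N\,\mathbb E\max_j\min_{\mathcal A_j}\big(\mathcal E(\sigma)+h\big)\le\mathcal R\Big[\max_j\min_{\mathcal A_j}\big(\langle Z,\sigma\rangle+h\big)\Big]-\Theta+\frac{2L}\beta+\frac{\beta d^2}2 .$$

*Proof.* Let $Y^\alpha$ be an independent centered Gaussian process with covariance $\frac N2\|Q_{\alpha\wedge\alpha'}\|^2$. Interpolate between $x=\mathcal E(\sigma)+Y^\alpha+h$ and $x=\langle Z^\alpha,\sigma\rangle+h$ in
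$$\frac1\beta\log\sum_{\alpha,j}v_\alpha\Big(\sum_{\mathcal A_j}e^{-\beta x}\Big)^{-1}.$$
The first covariance exceeds the second by $\frac N2\|\sigma^T\sigma'/N-Q_{\alpha\wedge\alpha'}\|^2$. The second derivatives of the displayed function are nonpositive, except between indices with the same $(\alpha,j)$. The positive parts sum to at most $2\beta$, and for those indices the covariances differ by at most $Nd^2/2$. So the interpolation costs at most $N\beta d^2/2$. The smoothing costs at most $LN/\beta$ at each end, and $Y$ contributes $N\Theta$. ∎

By (a) and (b) we may use continuous paths $Q(t)$ and $\zeta(t)$, $0\le t\le1$, through step approximations.

### B. The ground state energy

**Lemma 5.** *We have $N^{-1}\max\mathcal E\to e(\Delta):=\min\mathcal P/\sqrt m$ in $L^1$. At the ground state, $S^TS/N\to\mathbb 1/m$ and $N^{-1}\sum_i\mu_i\to\mathbb EH+G_0$ in probability.*

*Proof. Upper bound.* Fix a possible self-overlap $\bar Q$. After a rotation it is diagonal with nonincreasing entries. For $t_0\le t\le1$ define
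$$Q(t)+\Delta^2\mathbb 1=(\bar Q+\Delta^2\mathbb 1-\theta\mathbb 1)_+,$$
with $\theta\ge0$ chosen so that $\operatorname{Tr}Q(t)=t$. Then $Q'=\Pi_k/k$, where $\Pi_k$ projects on the first $k$ coordinates and $k=k(t)$ is nondecreasing. Choose $\zeta=k\gamma/\sqrt m$. Since $\operatorname{Tr}(\Pi_kQ)=t+(m-k)\Delta^2$, the norm $\|Q\|$ increases on $[0,1]$ and $\sqrt m\,\Theta\ge\frac12\int t\gamma$.

The number $\sqrt m\,\mathcal R[\sum_i|Z_i|]$ is the value of the control problem (2) with noise $\sqrt{m/k}\,\Pi_k\,dB$ and controls in the range of $\Pi_k$. The controlled process stays in that range. Applying Itô's formula to $\Phi$ produces the extra drift
$$\tfrac m{2k}\big(a+(k-1)\chi\big)-\tfrac12(a+n\chi)=-\tfrac12\big(\tfrac mk-1\big)(\chi-a)\le0 .$$
So the value is at most $\Phi(t_0,0)$. If $\bar Q\ne\mathbb 1/m$, it is strictly smaller. Indeed $k<m$ near $t_0$, we have $\chi>a$ by Lemma 1, and there the process lies in a fixed annulus with probability bounded below uniformly in the control.

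Apply Lemma 4 with $\beta=1/d$ to singletons forming a $d\sqrt N$-net of $\{S:\|S^TS/N-\bar Q\|\le d\}$. Let $N\to\infty$ and then $d\to0$. The maximal energy per spin near $\bar Q$ is at most $e(\Delta)$, and strictly less if $\bar Q\ne\mathbb 1/m$.

*Lower bound.* Let $dS$ denote uniform probability measure. By [10], in the form [11, Thm. 1.1],
$$\lim_N\frac1N\,\mathbb E\log\!\int\! e^{\beta\mathcal E-\frac{\beta^2}2\operatorname{Var}\mathcal E}dS=\inf_p\Big\{\mathbb E\log\sum_\alpha v_\alpha\!\int\! e^{\beta Z^\alpha\cdot S-\frac{\beta^2}2\operatorname{Var}(Z^\alpha\cdot S)}dS+\frac{\beta^2}4\int_0^1\|p\|^2\Big\}.$$
Here $p$ is a nondecreasing path of nonnegative matrices with $\|p\|\le1$, indexed by the cascade parameter. The one-site field $Z$ has covariance path $\Delta^2\mathbb 1+p$.

If $\Delta^2\mathbb 1$ is replaced by a bounded scalar path that starts at zero and has slope bounded below by a positive constant, the minimizer is unique [11, Thm. 1.3]. It is then invariant under $O(m)$, hence scalar. This use of uniqueness is as in [21]. The functional is $L^1$-Lipschitz in the added path, so in our case too the infimum may be restricted to $p=q\mathbb 1/m$. We may also assume $q\le1$. Truncating $q$ at $1$ raises the first term by at most $\frac{\beta^2}{2m}\int(q-1)_+$ and lowers the second by at least as much.

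Now use $\operatorname{Var}\mathcal E\ge N(\frac1{2m}+\Delta^2)$, and let $\tilde\gamma$ be $\beta/\sqrt m$ times the distribution function of $q$. We obtain
$$\liminf N^{-1}\,\mathbb E\max\mathcal E\ge\inf_{\tilde\gamma\le\beta/\sqrt m}\mathcal P_\beta(\tilde\gamma)/\sqrt m,$$
where $\mathcal P_\beta$ is $\mathcal P$ with the terminal condition
$$\frac{\sqrt m}\beta\log\int e^{\beta x\cdot S/\sqrt m}dS\ge|x|-\frac C\beta\log(2+\beta|x|).$$
By (2), $\mathcal P_\beta\ge\mathcal P-C\beta^{-1}\log\beta$ for these $\tilde\gamma$. Let $\beta\to\infty$. Gaussian concentration and compactness in $\bar Q$ give the first two claims.

*The mean local field.* Keeping $\gamma$ fixed and varying the field gives an upper bound on $e$ that is smooth in $\Delta^2$ and touches $e$ at $\Delta$. Hence
$$e\big(\sqrt{\Delta^2+h^2}\big)\le e(\Delta)+Ch^2 .\tag{10}$$
By convexity of $\max\mathcal E$ in $\Delta$, it also follows that $\sqrt m\,\langle b,S\rangle/N\to\mathbb E[X_0\cdot\nabla\Phi]$.

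Theorem 2 gives $\Gamma=t$ wherever $\gamma>0$. So (2) yields $\mathcal P(\gamma)=\mathbb E|X_1|-\int t\gamma$. Itô's formula with (3) and (5) yields
$$\mathbb E|X_1|-\mathbb E[X_0\cdot\nabla\Phi]=\int_0^1(\gamma\Gamma+\mathbb E\nabla^2\Phi)\,dt=2\int_0^1t\gamma+n\,\mathbb E|X_1|^{-1}.$$
Substituting in $\sum_i\mu_i=2\mathcal E(S)-\langle b,S\rangle$ proves the last claim. ∎

### C. The local fields

We prove part 1 of Theorem 1. Fix a metric for weak convergence, a number $\delta_0>0$ and a large constant $C_0$. For small $\delta>0$, let $\mathcal B$ be the set of pairs $(S,\mu)$ whose empirical law is at distance at least $\delta_0$ from the claimed limit, and which satisfy
$$\|S^TS/N-\mathbb 1/m\|\le\delta^2,\qquad\|\mu\|^2\le C_0N,\qquad\Big|\frac1N\sum_i\mu_i-\mathbb EH-G_0\Big|\le\delta .$$
By Lemma 5 it suffices to show, for one $\delta$, that the ground state lies in $\mathcal B$ with vanishing probability.

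Write $\mu S$ for the matrix with rows $\mu_iS_i$, and consider
$$\mathcal M=\max_{(S,\mu)\in\mathcal B}\ \min_{S^TV=0,\ \|V\|\le\delta\sqrt N}\big[\mathcal E(S+V)-\langle\mu S,V\rangle\big].$$
Both extrema are taken over nets, of mesh $\delta^2$ in each $S_i$ and mesh $\delta^2\sqrt N$ in $\mu$ and $V$. If the ground state lies in $\mathcal B$, its stationarity equation $JS+b=\mu S$ gives
$$\mathcal M\ge\max\mathcal E-C\delta^2N .\tag{11}$$

We bound $\mathcal M$ by Lemma 4, with $\sigma=S+V$, $d=2\delta^2$, $L=C\log(1/\delta)$ and $\beta=\delta^{-2}$. Take $Q(t)=t\mathbb 1/m$, and $\zeta=\sqrt m\,\gamma$ truncated at $\beta/2$. Since $\gamma\le C/\sqrt{1-t}$ by Appendix C, the truncation costs $O(\delta^2)$. The minimum over $V$ on the right side of Lemma 4 is at most $\sum_i|Z_i|-\frac12\delta N\,\Xi$, where
$$\Xi=\frac1N\sum_i\big(|Z_i|-Z_i\cdot S_i\big)+\frac1{\sqrt N}\min_{\Lambda\in\mathbb R^{m\times m}}\|Z-\mu S-S\Lambda\| .$$

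*Claim.* There are $c_0>0$ and finitely many bounded Lipschitz functions $\phi$, centered under the law of $X_1/\sqrt m$, with the following property. For $\delta<c_0$, $(S,\mu)\in\mathcal B$ and any $Z$, either $\Xi\ge2c_0$, or $N^{-1}\sum_i\phi(Z_i)\ge c_0$ for one of the $\phi$.

If not, there is a sequence along which $\delta\to0$, $\Xi\to0$, and the empirical law of $Z$ tends to that of $X_1/\sqrt m$. Any limit of the joint empirical law has $S=Z/|Z|$, which is uniform on the sphere. The minimizing matrices $\Lambda$ stay bounded, since the vectors $\Lambda^TS_i$ are tight. In a further limit, $Z-\mu S=\Lambda^TS$ almost surely. Thus almost every unit vector is an eigenvector of $\Lambda^T$, so $\Lambda$ is scalar and $\mu=|Z|+\text{const}$. The constraints on $\mu$ force the constant to be $G_0$. This contradicts the definition of $\mathcal B$ and proves the claim.

Adding $\phi=0$ to the list, the max–min on the right side of Lemma 4 is at most
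$$\max_\phi\sum_i\big(|Z_i|+\delta\phi(Z_i)\big)-c_0\delta N .$$
Each term $\delta\phi$ changes the value of the control problem by $o(\delta)$. Indeed, by (2), an optimal control for the perturbed problem satisfies $\mathbb E\int\gamma|v-\nabla\Phi(t,X_t^v)|^2=O(\delta)$. Gronwall's inequality on $[t_0,t_1]$, and the smallness of $\int_{t_1}^1\gamma$, then show that $X^v_1\to X_1$ in probability. So $\mathbb E\phi(X_1^v/\sqrt m)\to0$.

We conclude that
$$\limsup_N\mathbb E\mathcal M/N\le e(\Delta)-c_0\delta+o(\delta).$$
For small $\delta$, Gaussian concentration shows that (11) has vanishing probability. ∎

### D. The resolvent

We prove parts 2 and 3. Fix $\lambda$ with $\operatorname{Im}\lambda\ge10$. Let $R^{(i)}$ be the resolvent of $M$ with site $i$ deleted. Schur's formula reads
$$R_{ii}=P_i\big(\mu_i-J_{ii}-\lambda-P_i\Sigma_iP_i\big)^{-1}P_i,\qquad\Sigma_i=\sum_{j,k\ne i}J_{ij}J_{ik}R^{(i)}_{jk}.$$
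With $\Sigma=N^{-1}\sum_jR_{jj}$, we will show that
$$\max_i\|\Sigma_i-\Sigma\|\to0\quad\text{in probability}.\tag{12}$$
Given (12) and part 1, every limit point of $\Sigma$ solves
$$\Sigma=\mathbb E\,P_S(H+G_0-\lambda-P_S\Sigma P_S)^{-1}P_S,$$
where $S$ is uniform and independent of $H$, and $P_S$ projects on $S^\perp$. The right side is a contraction on $\|\Sigma\|_{\rm op}\le1$, and $G(\lambda)\mathbb 1$ is a fixed point. Parts 2 and 3 follow.

The difficulty in (12) is that $R^{(i)}$ depends on row $i$ of $J$ through the ground state. We handle this by counting near-optimal configurations.

Let $\mathcal G$ be the set of configurations with $\mathcal E\ge\max\mathcal E-2N^{3/4}$. Adding an independent Gaussian field $h\tilde b$, with $\tilde b$ standard, and using (10) shows that $\mathbb E\max_{\mathcal G}\langle\tilde b,S\rangle\le ChN+o(N)$ for every $h>0$. By Sudakov's inequality [23], for each $\delta>0$ the largest $\delta\sqrt N$-separated subset of $\mathcal G$ has $e^{o(N)}$ points, in probability.

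Let $\mathcal G_i$ be the set of configurations within $N^{3/4}$ of the maximum in the system without spin $i$. One spin contributes $O(\sqrt N)$ to the energy. So $\mathcal G_i$ contains the restriction of the ground state, and each of its points extends to a point of $\mathcal G$. Hence, simultaneously for all $i$, the set $\mathcal G_i$ has a $\delta\sqrt N$-net of size $e^{o(N)}$, which we choose independently of row $i$.

For a net point $S'$, put $\mu'_j=S'_j\cdot(\sum_{k\ne i}J_{jk}S'_k+b_j)$, and let $R'$ be the resolvent built from $(S',\mu')$. Let $\mathsf D$ be block diagonal with blocks $P_j/(\mu_j-\lambda)$, $j\ne i$, and define $\mathsf D'$ likewise. With $\mathsf J$ the coupling operator among the remaining spins,
$$R^{(i)}-R'=(1+R^{(i)}\mathsf J)(\mathsf D-\mathsf D')(1+\mathsf JR').\tag{13}$$
For the net point nearest to the ground state, $\sum_j(|S_j-S_j'|+|\mu_j-\mu_j'|)\le C\delta N$. So the blocks of $\mathsf D-\mathsf D'$ are bounded, and they are $O(\sqrt\delta)$ outside a set of $C\sqrt\delta N$ sites.

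Fix $i$ and $S'$, and condition on the disorder not involving spin $i$. For a basis vector $e$ of $\mathbb R^m$, let $x=(J_{ij}e)_{j\ne i}$. The following hold with probability at least $1-e^{-c(\delta)N}$.

* The matrix $\sum_{j,k}J_{ij}J_{ik}R'_{jk}$ is within $\delta$ of $N^{-1}\sum_jR'_{jj}$, by the Hanson–Wright inequality [23].
* The Gaussian vector $(1+\mathsf JR')x$, whose covariance has norm $O(1/N)$, has squared norm at most $C\sqrt\delta\log(1/\delta)$ on every set of $C\sqrt\delta N$ sites. This follows from a union bound over such sets.

Since the nets are subexponential, both statements hold for all $i$ and all net points at once. By (13), replacing $R'$ by $R^{(i)}$ then changes the quadratic form and the averaged diagonal by amounts that vanish with $\delta$. Deleting a site changes $\Sigma$ by $O(1/N)$. This proves (12) and completes the proof of Theorem 1. ∎

## IV. Discussion

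Below the critical field the ground state is marginal, and the cavity fields rearrange so that $\frac nm\mathbb EH^{-2}=1$. For $m\ge4$ this leaves the power law $H^{m-1}$ intact. Three components are borderline, because $\mathbb EH^{-3}$ diverges. In that case the order parameter pushes fields away from the origin at a rate set by their own density there. The balance between the two effects produces the exponent $\pi/(\pi+4)$, which is the same for all $\Delta<\Delta_c$. The weight that soft modes can place on one site is $1-A$, so marginality is also what delocalizes them.

Our theorems concern the global minimum, with $N\to\infty$ taken before $\lambda\to0$. They do not give the $N$-dependence of the lowest eigenvalue or of its participation ratio, and they do not cover excited local minima. For XY spins the same balance suggests an edge with a power different from $1/2$, a possibility raised in [1]. We have not proved this.

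## Appendix A: Shape of the susceptibility and of the field distribution

**Proof of Lemma 1.** First take a step function $\gamma$ and the terminal condition $\sqrt{\delta+r^2}$. Each Cole–Hopf step preserves smoothness, positive definiteness of $D^2\Phi$, and the expansion $\Phi=r+\text{const}+O(1/r)$, which may be differentiated in $r$. Write $\partial=r\partial_r$. Uniformly in time, $(z,\partial z)$ tends to $(0,0)$ as $r\to0$ and to $(1,0)$ as $r\to\infty$.

In the backward time $\tau=1-t$, the function $\chi$ solves the radial heat equation in dimension $m+2$ with source $\gamma a\chi\ge0$. This gives the comparison with $\gamma=0$. Differentiating (1) further gives
$$z_\tau=\frac{\partial^2z+(n-1-2z)\partial z-2z(n+1-z)}{2r^2}+\gamma\chi\,(\partial z+zw).$$
Convexity gives $z\le1$, and the maximum principle gives $z\ge0$.

Let $F$ be a smooth function of $z$ vanishing at $0$ and $1$, and put $\theta=\partial z-F(z)$. Then
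$$\theta_\tau=\frac{\partial^2\theta+(n-3-2z)\partial\theta+\kappa_1\theta+s_1}{2r^2}+\gamma\chi\,\big(\partial\theta+(1-3z)\theta+s_2\big),$$
where, with $E=FF'+(n-1-2z)F-2z(n+1-z)$,
$$s_1=FE'-(2+F')E,\qquad s_2=(1-3z)F-zw(z+F'),$$
$$\kappa_1=(F''-2)\,\partial z+E'-(2+F')(F'+n-1-2z).$$
We use two choices of $F$.

* For $F=-zw$, one finds $s_1=6nz\ge0$ and $s_2=0$.
* For $F=4zw/(1+w)$, one finds
$$s_1=-\frac{4z^3\big[n(1+w)^3-w(15-15w+5w^2+3w^3)\big]}{(1+w)^5},\qquad s_2=-\frac{z^2w(5+10w+w^2)}{(1+w)^2}.$$
Both are nonpositive, since for $n\ge2$ the bracket is at least $2-9w+15w^2>0$.

In both cases $\kappa_1\to-4n-2F'(0)<0$ as $r\to0$, so the coefficient of $\theta$ is bounded above. Also $\theta$ vanishes at $r=0$ and $r=\infty$. At $\tau=0$ we have $\partial z=2zw$, which lies between the two barriers. The maximum principle gives
$$-zw\le\partial z\le\frac{4zw}{1+w}.$$

These inequalities pass to general $\gamma$ and to $\delta=0$ by (a). If $z$ vanished at some $r>0$, the upper bound would force $z=0$ for all larger $r$. Then $u$ would grow linearly, which is impossible. Thus $z>0$, and the lemma follows from $y=w+\partial z/z$. ∎

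**Proof of Lemma 2.** Both properties survive weak limits. We may therefore take $t<1$ and a step function $\gamma$ vanishing near $t_0$.

Between jumps of $\gamma$, the function $p_te^{-\gamma\Phi}$ solves the forward heat equation. At a jump of size $h$ it is multiplied by $e^{-h\Phi}$. Both operations preserve radially nonincreasing functions.

The ratio $f$ of $p_t$ to the Gaussian density of variance $t-t_0$ equals $1$ at first, and solves
$$\partial_tf=\tfrac12\nabla^2f-\Big(\frac x{t-t_0}+\gamma\nabla\Phi\Big)\cdot\nabla f+\gamma\Big(\frac{ru}{t-t_0}-a-n\chi\Big)f .$$
The potential is nondecreasing in $r$ by Lemma 1. In the Feynman–Kac formula the modulus is a one-dimensional diffusion, so it can be coupled monotonically in its starting point. Hence $f$ is nondecreasing in $r$. ∎

## Appendix B: Derivation of the third derivative inequality

We prove Lemma 3. For constant $\gamma$, Itô's formula applied to (3) gives, with summation over repeated indices,
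$$\Gamma'''=\mathbb E\Big[\|D^4\Phi\|^2-12\gamma\,\Phi_{ij}\Phi_{ikl}\Phi_{jkl}+6\gamma^2\operatorname{Tr}(D^2\Phi)^4\Big].$$
For a radial function, $\chi_{rr}=(y-2)\chi_r/r$ and
$$\|D^4\Phi\|^2=a_{rr}^2+6n\chi_{rr}^2+3n(n+2)\frac{\chi_r^2}{r^2},\qquad\Phi_{ij}\Phi_{ikl}\Phi_{jkl}=a\,a_r^2+n(a+2\chi)\chi_r^2 .$$

Put $\psi(w)=\frac23(6w-1)^2$ and $\mathcal F=\gamma\chi^2|\chi_r|\psi\ge0$. Since $p_te^{-\gamma\Phi}$ is nonincreasing, integration by parts gives
$$\mathbb E\big[\mathcal F_r+(n/r+\gamma u)\mathcal F\big]\ge0 .$$
Subtract this from $\Gamma'''$, drop $a_{rr}^2$, and use $rw_r=-z(y-w)$. With $\eta=\gamma\chi r^2/z\ge0$, we obtain $\Gamma'''\ge\mathbb E[(\chi_r/r)^2\,\mathcal T_n]$, where
$$\begin{aligned}\mathcal T_n={}&6n(2-y)^2+3n(n+2)-12\eta z\big[wy^2+n(2+w)\big]+6\eta^2(w^4+n)\\&-\eta\big[(y-2z+n-2+\eta z)\psi-z(y-w)\psi'\big].\end{aligned}$$
It suffices to prove $\mathcal T_n>0$ for $\eta\ge0$, $0\le w\le1$ and $0\le y\le y_*(w)$.

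**Reduction to $n=2$.** For $n\ge3$,
$$\frac{\mathcal T_n-\mathcal T_2}{n-2}\ge6(2-y)^2+21-\eta\Big(\frac{74}3-20w+12w^2\Big)+6\eta^2 .$$
If $w\le1/5$, then $y\le1$ and this is at least $27-25\eta+6\eta^2>0$. If $w\ge1/5$, it is at least $21-22\eta+6\eta^2>0$.

**Reduction to $y=y_*$.** Write $\mathcal T_2=12\sigma-\eta L+\eta^2d$, where
$$\sigma=(2-y)^2+2,\qquad d=12+6w^4-z\psi,\qquad L=12zw\,y^2+L_1y+L_0,$$
with $L_1=\psi-z\psi'$ and $L_0=z(32w+140/3)$. We need $d>0$ and $L/\sqrt\sigma<\sqrt{48d}$. The $y$-derivative of $L/\sqrt\sigma$ has the sign of
$$12zw\,(y^3-6y^2+12y)+L_1(6-2y)+L_0(2-y).$$
Replace the cubic by its lower bound $4\min(y,2)$, and note that $y_*\le1+2w$.

* At $y=0$ the result is $\frac43(276w^2-310w+109)>0$.
* For $2\le y\le\max(2,1+2w)$, the bound $L_1\ge-z\psi'$ shows that it is at least $z[16-(y-2)(63-64w)]\ge8z$.
* On $[0,2]$ it is affine in $y$, hence nonnegative there too.

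So $L/\sqrt\sigma$ is largest at $y=y_*$.

**The case $y=y_*$.** Here $L=\frac23\Pi_1/(1+w)^2$, $\sigma=\Pi_2/(1+w)^2$ and $d=\frac23\Pi_3$, where
$$\begin{aligned}\Pi_1&=70+183w-424w^2+309w^3+234w^4-54w^5-18w^6,\\\Pi_2&=6-8w+7w^2+6w^3+w^4,\\\Pi_3&=17+13w-48w^2+36w^3+9w^4 .\end{aligned}$$
Both requirements follow if $72(1+w)^2\Pi_2\Pi_3>\Pi_1^2$. Expanding both sides verifies the identity
$$72(1+w)^2\Pi_2\Pi_3-\Pi_1^2=(2-7w)^2\Big[\sum_{j=0}^7e_jw^jz^{7-j}+w^8(101-44w-7w^2)\Big]+\sum_{j=0}^{12}f_jw^j,$$
with
$$e=(588,\,4490,\,11299,\,13469,\,10319,\,5206,\,70,\,73),$$
$$f=(92,\,-140,\,39,\,26,\,43,\,12,\,10,\,45,\,34,\,38,\,3,\,16,\,19).$$
The bracket is positive on $[0,1]$. Since $w^2\ge2w-1$ and $w^3\ge3w-2$, the last sum is at least $1+16w$. ∎

## Appendix C: Derivation of the small field behavior in the spin glass phase

Let $\Delta<\Delta_c$, let $\gamma$ be a minimizer, and take $t$ close to $1$. Put $1-t=\ell^2=e^{-s}$ and
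$$g(s)=\ell\,\gamma(t),\qquad I(s)=\int_t^1\gamma,\qquad\nu(s)=\mathbb E\,\varphi_\ell(X_t),$$
where $\varphi_\ell$ is the centered Gaussian density of covariance $\ell^2\mathbb 1$. Primes now denote $s$-derivatives. Itô's formula gives
$$\nu'=-g\,\mathbb E\big[u\,(r/\ell)\,\varphi_\ell\big].\tag{14}$$
By Lemma 2, $p_t\le C$ on $r\le1$. Also $p_t$ on $r\le\ell$ is at most a constant times its minimum on $\ell\le r\le2\ell$. Since $u\ge c$ for $r\ge\ell$ by Lemma 1, we get
$$p_t(r)\le C\nu\ \ (r\le\ell),\qquad\nu'\le-cg\nu,\qquad\int^\infty g\nu\,ds<\infty .\tag{15}$$

**Step 1: $g$ is bounded.** Start the diffusion at $(t,x)$, and let $\Gamma_x$ be the corresponding function $\Gamma$. As in (3) and (5),
$$\nabla^2\Phi(t,x)=n\,\mathbb E|X_1|^{-1}+\int_t^1\gamma\,d\Gamma_x .$$
By (d) and (4), the first term is at most $C/\ell$, and $1-\Gamma_x(t')\le C(1-t')/\ell^2$. Since $\gamma$ is nondecreasing, it follows that
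$$\chi\le\chi_{\max}:=C\,(1/\ell+I/\ell^2).$$
Lemma 1 now gives
$$\|D^3\Phi\|^2=(y^2+3n)\chi_r^2\le C\min(\chi_{\max}^2r^{-2},\,r^{-4}).\tag{16}$$
Because $\Gamma'=1$, Hölder's inequality gives $\mathcal D\ge m^{-1/2}$. So $\gamma\le C\mathcal N$ by Theorem 2.

If $m\ge4$, (16) yields $\gamma\le C\log(2+\chi_{\max})\le Cs$, as claimed in Theorem 3.

If $m=3$, (15) and (16) yield $g\le C+C\nu I/\ell$. Treating the cases $g\le1$ and $g>1$ separately, we deduce
$$-I'=g\ell\le C\ell+C(g\nu)I .$$
The function $g\nu$ is integrable and $I(\infty)=0$. Gronwall's inequality gives $I\le C\ell$, and therefore $g\le I/\ell\le C$.

**Step 2: the density near the origin.** Let $\delta(s)=e^{-s}+\sup_{s'\ge s}g(s')$. Lemma 2 gives
$$p_t(0)\,e^{-r^2}\le p_t(r)\le p_t(0)\,e^{gr/\ell}.\tag{17}$$
In particular $p_t(0)=\nu\,(1+O(\delta))$, and $\nu'\ge-Cg\nu$ by (14). With $s_r=2\log(1/r)$, we claim that for $r\le1/2$, and with $t=1$ allowed,
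$$p_t(r)=\nu(s\wedge s_r)\,\big(1+O(\delta(s\wedge s_r))\big).\tag{18}$$
For $r\le\ell$ this follows from (17). For $r>\ell$, apply (17) at time $1-r^2$. After that time the drift moves $X$ by at most $2r\delta(s_r)$. Hence the averages of $p_t$ over $\{|x|\le r\}$ and over $\{r\le|x|\le2r\}$ both equal $\nu(s_r)(1+O(\delta(s_r)))$. By Lemma 2, $p_t(r)$ lies between these averages up to factors $e^{O(r^2)}$. This proves (18).

If $m\ge4$, then $g$ is integrable and tends to zero. So $\nu$, and with it $p_1(r)$ as $r\to0$, has a positive limit. Since $P(H)$ is proportional to $H^{m-1}p_1(\sqrt m\,H)$, this case is complete. From now on $m=3$.

**Step 3: $g\to0$.** If $\nu\to0$, then $\ell\mathcal N\to0$ by (16), (18) and dominated convergence, so $g\to0$. Otherwise (15) shows that $g$ is integrable. Since $ge^{s/2}$ is nondecreasing, again $g\to0$. Thus $\delta(s)\to0$, and $\nu(s')\le Ce^{(s-s')/4}\nu(s)$ for $s'\le s$.

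**Step 4: three Gaussian integrals.** Let $\xi$ be standard Gaussian in $\mathbb R^3$, with density $\varphi_1$. Put $\Psi(x)=\mathbb E|x+\xi|$ and $V(x)=\mathbb E|x+\xi|^{-1}$. Then $\nabla^2\Psi=2V$, $-\nabla^2V=4\pi\varphi_1$ and $\mathbb EV(\xi)=1/\sqrt\pi$. Integration by parts gives
$$\mathbb E[\xi\cdot\nabla\Psi(\xi)]=\frac2{\sqrt\pi},\qquad\int\|D^3\Psi\|^2=4\int|\nabla V|^2=16\sqrt\pi .$$
By (a), $\Phi(t,\ell x)/\ell$ differs from $\Psi(x)$ by at most $\delta$, and its derivatives are uniformly bounded. By interpolation, the derivatives of order at most three differ by $O(\delta^{1/4})$. So (14) and (17) give
$$\frac{\nu'}\nu=-\frac2{\sqrt\pi}\,g\,\big(1+O(\delta^{1/4})\big).\tag{19}$$

Next split the integral defining $\mathcal N$ at $r=\ell\delta^{-1/16}$. In the inner part use (17). In the outer part use (16) and the bound $p_t(r)\le C\nu\sqrt{r/\ell}$, valid for $\ell\le r\le1/2$ by (18) and Step 3. The region $r>1/2$ contributes $O(1)$ to $\mathcal N$. The result is
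$$\ell\,\mathcal N=16\sqrt\pi\,\nu\,\big(1+O(\delta^{1/32})\big).\tag{20}$$

Finally, (4) gives $a^3+2\chi^3=2r^{-3}(1+O(\ell^2/r^2))$ for $r\ge\ell$, while the region $r\le\ell$ contributes $O(1)$ to $\mathcal D$. By (18),
$$\mathcal D=8\pi\int_\ell^{1/2}p_t(r)\frac{dr}r+O(1)=4\pi\int^s\nu\,(1+O(\delta))\,ds'+O(1).\tag{21}$$

**Step 5: the exponent.** Put $U(s)=\int^s\nu$, with a fixed lower limit. If $U$ were bounded, then $g\le C\nu$ would be integrable. By (19), $\nu$ would then have a positive limit, which is absurd. So $U\to\infty$.

Insert (20) and (21) in $g=\ell\mathcal N/(2\mathcal D)$, and then use (19). This gives
$$g\sim\frac2{\sqrt\pi}\,\frac\nu U,\qquad\Big(\frac U\nu\Big)'=1-\frac{U\nu'}{\nu^2}\longrightarrow1+\frac4\pi .$$
With $\kappa=\pi/(\pi+4)$, we obtain
$$\frac\nu U\sim\frac\kappa s,\qquad g\sim\frac{2\sqrt\pi}{(\pi+4)\,s},\qquad U=s^{\kappa+o(1)} .$$
The second relation is the stated asymptotics of $\gamma$.

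We now know that $\delta=O(1/s)$, so $\nu\delta$ is integrable and (21) reads $\mathcal D=4\pi U+O(1)$. Repeating the computation with these error bounds gives $U'/U=\kappa/s+O(s^{-33/32})$. Hence $U\sim cs^\kappa$ and $\nu\sim c\kappa\,s^{-4/(\pi+4)}$ for some $c>0$. Equation (18) at $t=1$ turns this into
$$P(H)\sim c_1H^2\,|\log H|^{-4/(\pi+4)} .\qquad∎$$

## References

[1] S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, SciPost Phys. **12**, 016 (2022); arXiv:2108.11306.

[2] E. Lerner, G. Düring and E. Bouchbinder, Phys. Rev. Lett. **117**, 035501 (2016).

[3] M. Baity-Jesi, V. Martín-Mayor, G. Parisi and S. Perez-Gaviro, Phys. Rev. Lett. **115**, 267205 (2015).

[4] R. Palmer and C. Pond, J. Phys. F **9**, 1451 (1979).

[5] A. Bray and M. Moore, J. Phys. C **14**, 2629 (1981); **15**, 2417 (1982).

[6] A. Sharma and A. P. Young, Phys. Rev. E **81**, 061115 (2010).

[7] J. O. Lee and K. Schnelli, Probab. Theory Relat. Fields **164**, 165 (2016).

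[8] S. Franz, F. Nicoletti and F. Ricci-Tersenghi, arXiv:2201.01607; S. Franz, C. Lupo, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, arXiv:2409.10312.

[9] D. Panchenko, Ann. Probab. **46**, 865 (2018).

[10] H.-B. Chen and J.-C. Mourrat, *On the free energy of vector spin glasses with non-convex interactions*, arXiv:2311.08980.

[11] H.-B. Chen and V. Issa, *Uniqueness of Parisi measures for enriched convex vector spin glass*, arXiv:2504.15818.

[12] A. Auffinger, W.-K. Chen and Q. Zeng, Comm. Pure Appl. Math. **73**, 921 (2020).

[13] P. Lopatto, arXiv:2607.11756; arXiv:2610.00127.

[14] H.-B. Chen, arXiv:2607.18032.

[15] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields **161**, 817 (2015); Comm. Math. Phys. **335**, 1429 (2015); Ann. Probab. **45**, 4617 (2017).

[16] W.-K. Chen, M. Handschy and G. Lerman, Probab. Theory Relat. Fields **171**, 53 (2018).

[17] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

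[18] F. Guerra, Comm. Math. Phys. **233**, 1 (2003).

[19] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[20] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[21] V. Issa, *Existence and uniqueness of permutation-invariant optimizers for Parisi formula*, preprint (2024).

[22] S. Pankov, Phys. Rev. Lett. **96**, 197204 (2006).

[23] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
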